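\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tn}[1]{|#1|_{\mathbb{T}}}

\begin{document}

\title[Eigenvector phase retrieval with subquadratic memory]{Eigenvector Phase Retrieval with subquadratic memory: a sharp pass lower bound for moderately conditioned matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Steinerberger and Wu asked whether an eigenvector is easier to compute when the absolute values of its entries are known, and whether $51\%$ of its signs are easier to find than all of them. We study both questions for algorithms with $S$ bits of memory that repeatedly scan the upper triangle of a symmetric $n\times n$ matrix $A$. Let $\kappa$ bound the condition number of $A-\lambda\cdot\Id$ on the complement of the eigenvector. For $n\log^3 n\le S\le n^2/\log^{40}n$ and $10^6\le\kappa\le(n^2/S)^{1/6}$, both tasks take $\Theta(\kappa\log(n^2/S))$ passes in the worst case, even though the eigenvector is promised to have entries exactly $\pm1$. If passes show complete rows and $\kappa\ge\log^2n$, the lower bound holds up to a factor $\sqrt{\log n}$.
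\end{abstract}

\maketitle

\section{Introduction}

Let $Ax=\lambda x$, where $A\in\R^{n\times n}$, the real eigenvalue $\lambda$ is simple and no entry of $x$ vanishes. Eigenvector phase retrieval, introduced by Steinerberger \& Wu \cite{sw}, is the task of finding the signs $\varepsilon_i=x_i/|x_i|$ from $A$, $\lambda$ and $(|x_i|)_{i=1}^n$. With $D=\mathrm{diag}(|x_i|)$, the vector $\varepsilon$ spans the kernel of
$$C=D^{-1}AD-\lambda\cdot\Id .$$
They analyze a Random Kaczmarz iteration \cite{sv} that finds $\pm\varepsilon$ from about $\|C\|_F^2\,\sigma_{n-1}^{-2}(C)\log n$ rows. If $\sigma_1(C)\le\kappa\,\sigma_{n-1}(C)$, this is at most as many entries as are read in $\kappa^2\log n$ passes over the matrix. The iteration stores only one vector.

\begin{quote}
\textbf{Problem.} How far can $\kappa^2\log n$ be reduced by an algorithm that cannot store the matrix but may use the promise $\varepsilon\in\{-1,1\}^n$ in any way? What if $51\%$ of the signs are enough?
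\end{quote}

Chebyshev iteration reaches $O(\kappa\log n)$ passes without using the promise. The promise makes many other methods available: one can round between steps, reduce modulo a prime, or solve subset sum problems. We show that, with $n^{2-\delta}$ bits of memory and $\kappa$ between a large constant and $n^{\delta/6}$, no such method saves more than a factor depending on $\delta$ in the worst case.

The closest lower bounds concern continuous unknowns. Simchowitz, El Alaoui \& Recht \cite{ser} showed that a top eigenvector costs $\Omega(\log n/\sqrt{\mathrm{gap}})$ exact matrix-vector products. Derezi\'nski, Epperly \& Meyer \cite{dem} showed that solving a linear system to accuracy $\epsilon$ costs $\Omega(\kappa\log(1/\epsilon))$ products. Dagan, Kur \& Shamir \cite{dks} proved that finding an approximate null vector in one pass takes $\Omega(n^2)$ bits. Memory-sample tradeoffs for fresh Gaussian equations are proved in \cite{ssv,oai}.

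These results do not extend to known magnitudes. For a Gaussian vector $g$, the single product $C^Tg$ is almost surely orthogonal to no sign vector other than $\pm\varepsilon$, so one exact product determines the answer. So does one Gaussian equation satisfied by $\varepsilon$. Our hard instances are therefore discrete, and the proof has to control arithmetic as well as geometric information.

In discrete settings, quadratic lower bounds are known over finite fields \cite{lsww,raz,ltwy} and for exact rational solutions \cite{vww}. They do not treat an integer matrix whose real kernel is spanned by a sign vector. We know of no earlier bound for this problem that forces polynomially many passes.

The proof borrows several ideas. Stopping when a likelihood ratio first becomes too large is used in \cite{raz,ser}, and geometrically growing thresholds appear in \cite{ser}. Higher moments of likelihood ratios are used for memory bounds in \cite{hds}. Our use of Poisson summation is standard for lattice Gaussians \cite{mr}. The main new ingredient is Lemma 2, a moment inequality for exact integer equations on the cube. Its leading constant is accurate enough to yield the optimal power of $\kappa$.

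\section{Results}

\subsection{Summary.}
\begin{enumerate}
\item \S2.2 describes the model.
\item \S2.3 states the main result, which gives matching bounds.
\item \S2.4 treats complete rows and the largest eigenvalue.
\item The hard matrices are constructed in \S3, and the proofs are in \S4.
\end{enumerate}
Logarithms are natural.

\subsection{The model.}
An \emph{instance} is a symmetric $A\in\R^{n\times n}$ with an eigenvalue $\lambda$ and an eigenvector $\varepsilon\in\{-1,1\}^n$. We require that $C=A-\lambda\cdot\Id$ has integer entries of size at most $n^8$ and that
$$0<\sigma\le\sigma_{n-1}(C)\le\sigma_1(C)\le\kappa\sigma .$$
The algorithm knows $n,\lambda,\sigma,\kappa$, and it knows that all magnitudes equal $1$. Any other nonzero magnitudes lead to the same $C$ through the matrix $DAD^{-1}$.

In one \emph{pass}, the algorithm is shown the rows of the upper triangle of $A$ in order. It keeps $S$ bits between rows. The new memory is an arbitrary function of the old memory, the row, the time and a random string that is stored for free. The output $h\in\{-1,1\}^n$ is a function of the final memory and the random string. Computation is not charged. The algorithm \emph{recovers $51\%$ of the signs} if $h$ agrees with $\varepsilon$ or with $-\varepsilon$ in at least $0.51n$ places, that is, if $|\langle h,\varepsilon\rangle|\ge n/50$.

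\subsection{The Theorem.}

\begin{thm}[Main Result]
There is a universal $c>0$ with the following property. Let $n$ be sufficiently large and
$$n\log^3n\le S\le\frac{n^2}{\log^{40}n},\qquad 10^6\le\kappa\le\Big(\frac{n^2}{S}\Big)^{1/6}.$$
\begin{enumerate}
\item An algorithm that recovers $51\%$ of the signs with probability at least $1/n$ on every instance needs at least $c\,\kappa\log(n^2/S)$ passes.
\item There is an algorithm that recovers all signs with probability at least $0.9$ on every instance in $c^{-1}\kappa\log(n^2/S)$ passes.
\end{enumerate}
\end{thm}

For $S\le n^{2-\delta}$, the count $\kappa^2\log n$ can thus be lowered to order $\kappa\log n$ and no further. In the range of the theorem, $51\%$ and $100\%$ cost the same up to a constant. This answers the secondary question of \cite[\S2.1]{sw} in this model. With nearly linear memory, some instances require $n^{1/6-o(1)}$ passes.

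\subsection{Complete rows and the largest eigenvalue.}
Kaczmarz methods read complete rows. It is also suggested in \cite{sw} that extreme eigenvalues are easier. The next result addresses both points.

\begin{thm}
In the setting of Theorem 1, let $\kappa\ge\log^2n$ and let every pass show the complete rows of $A$ in order.
\begin{enumerate}
\item Recovering $51\%$ of the signs with probability at least $1/n$ on every instance needs at least $c\,\kappa\log(n^2/S)/\sqrt{\log n}$ passes.
\item If $\lambda$ is promised to be the largest eigenvalue, the same task needs at least $c\sqrt{\kappa}\log(n^2/S)/\sqrt{\log n}$ passes. In this case $c^{-1}\sqrt\kappa\log(n^2/S)$ passes recover all signs with probability at least $0.9$.
\end{enumerate}
\end{thm}

The first part applies to cyclic Kaczmarz sweeps with any momentum or rounding rule. Our hard matrices consist of $k=O(\log n)$ consecutive groups of rows. All the lower bounds persist if the groups are read in a random or adaptive order, with $k$ reads counted as one pass.

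We do not obtain a lower bound for sampling single rows with replacement, which is the exact access pattern of Algorithm 1 in \cite{sw}. We also do not determine the complexity for $\kappa>(n^2/S)^{1/6}$.

\section{The Example}

\subsection{Random integer equations.}
Let $d$ be sufficiently large and assume
\begin{equation}\label{standing}
S\ge d,\qquad M:=d^2/S\ge\log^{30}d,\qquad M^{-1/6}\le\eta\le1/100 .
\end{equation}
In particular $\eta\ge d^{-1/6}$. Set
$$k=\lceil200\log d\rceil,\qquad m=\Big\lceil\frac{(1+\eta)d}{k}\Big\rceil,\qquad N=km,\qquad\theta=\frac{m}{(1-\eta)d}.$$
Then
$$(1+\eta)d\le N\le(1+2\eta)d,\qquad m\le\frac{d}{100\log d},\qquad k\theta\le1+4\eta .$$
Let $s=d^3$ and $\rho(v)=e^{-\pi\|v\|^2/s^2}$. For $z\in\{-1,1\}^d$, let $Q_z$ be the probability measure proportional to $\rho$ on the lattice $\Gamma_z=\Z^d\cap z^\perp$.

\begin{quote}
\textbf{Construction.} Choose $z\in\{-1,1\}^d$ uniformly. Let $G\in\Z^{N\times d}$ have independent rows with law $Q_z$. Split $G$ into blocks $G_1,\dots,G_k$ of $m$ consecutive rows.
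\end{quote}

One equation carries $O(\log d)$ bits about $z$. The blocks are short enough that each one has exponentially many solutions in the cube.

\subsection{A symmetric matrix.}
We turn a rectangular system into an instance by modifying the augmented matrix of least squares. Suppose $H$ is an integer matrix with $d'$ columns and at most $2d'$ rows $h_1,h_2,\dots$. Suppose also that, for some $\zeta\in\{-1,1\}^{d'}$ and some positive integer $b$,
\begin{equation}\label{H}
H\zeta=0,\qquad b\|y\|\le\|Hy\|\le\kappa_0b\|y\|\quad\mbox{for all }y\perp\zeta .
\end{equation}
Let $5d'\le n\le6d'$. We define two $(n-d')\times d'$ matrices. The matrix $\widehat H$ has rows $h_1,-h_1,h_2,-h_2,\dots$, followed by zero rows. Row $i$ of the matrix $E$ is the standard basis vector with index $\lceil i/2\rceil$ modulo $d'$. Then $E^T\widehat H=0$, and each column of $E$ contains at most six ones. Put
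\begin{equation}\label{C}
W=\begin{pmatrix}\Id&-E\\0&\Id\end{pmatrix},\quad
C=W^T\begin{pmatrix}b\,\Id&\widehat H\\\widehat H^T&0\end{pmatrix}W
=\begin{pmatrix}b\,\Id&\widehat H-bE\\\widehat H^T-bE^T&bE^TE\end{pmatrix}.
\end{equation}
The kernel of the middle factor is spanned by $(0,\zeta)$. Its other eigenvalues are $b$ and $b/2\pm(b^2/4+2\sigma_i^2)^{1/2}$, where the $\sigma_i$ are the nonzero singular values of $H$. Their absolute values lie in $[b,2\kappa_0b]$.

By the min-max principle, congruence by $W$ multiplies each eigenvalue by a number between $\|W^{-1}\|^{-2}$ and $\|W\|^2$. Since $\|W^{\pm1}\|\le1+\sqrt6\le4$,
\begin{equation}\label{spec}
b/16\le\sigma_{n-1}(C)\le\sigma_1(C)\le512\kappa_0\cdot b/16 .
\end{equation}
The kernel of $C$ is spanned by the sign vector $\varepsilon=(E\zeta,\zeta)$. Each coordinate of $\zeta$ is copied at most seven times in $\varepsilon$.

\section{Proof}

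We compare $G$ with a random matrix that has no hidden solution. Lemma 1 shows that, apart from rare arithmetic coincidences, the chance that several sign vectors solve one equation is governed by their Gram determinant. Lemma 2 turns this into a moment bound. Lemma 3 deduces that a short description of one block can raise the likelihood of an $e^{-\beta}$ fraction of the cube by little more than $e^{\theta\beta}$. Since $k\theta\le1+4\eta$, our bound on the log-likelihood of $z$ grows by a factor of only $1+O(\eta)$ per pass (Lemma 4). Finally, the condition number is $O(1/\eta)$ (Lemma 5). We assume \eqref{standing} in all five lemmas.

\subsection{Lemma 1: common solutions of one equation.}
Write $\tn{t}$ for the distance from $t$ to $\Z$. Let $\gamma$ be the probability measure proportional to $\rho$ on $\Z^d$. Let $Q$ be $\gamma$ conditioned on an even coordinate sum. Every vector of $\Gamma_z$ has even sum, so $Q_z$ is $Q$ conditioned on $\Gamma_z$. By symmetry, $q=Q(\Gamma_z)$ does not depend on $z$.

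The coordinates are independent under $\gamma$. Poisson summation gives $\rho(\Z^d)=(s\sum_je^{-\pi s^2j^2})^d$ and
\begin{equation}\label{phi}
0<\phi(t):=\E_\gamma\, e^{2\pi itv_1}=\frac{\sum_{j\in\Z}e^{-\pi s^2(t-j)^2}}{\sum_{j\in\Z}e^{-\pi s^2j^2}}\le e^{-\pi s^2\tn{t}^2}+e^{-s^2/2}.
\end{equation}
The sum is even with probability $(1+\phi(1/2)^d)/2\in[1/2,\,1/2+e^{-s^2/2}]$. The lattice $\Gamma_z$ has covolume $\sqrt d$ in $z^\perp$, so Poisson summation also gives
\begin{equation}\label{q}
\rho(\Gamma_z)\ge\frac{s^{d-1}}{\sqrt d}\qquad\mbox{and hence}\qquad q\ge(1-e^{-d})\frac{2}{s\sqrt d}\ge d^{-4}.
\end{equation}
Let $Q^m$ and $Q_z^m$ be the laws of a block $F$ with $m$ independent rows. Their likelihood ratio is
$$L_z(F)=q^{-m}\,1_{\{Fz=0\}}\le\Lambda:=e^{d/25}.$$

Let $r$ be an integer with
\begin{equation}\label{r}
1\le r\le\frac{\eta d}{100\log d}.
\end{equation}
If $P$ is an orthogonal projection of rank at most $r$, $z$ is uniform and $g$ is a standard Gaussian vector, then for $0\le t<1$
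\begin{equation}\label{mgf}
\E_z\,e^{t\|Pz\|^2/2}=\E_g\E_z\,e^{\sqrt t\langle Pg,z\rangle}\le\E_g\,e^{t\|Pg\|^2/2}\le(1-t)^{-r/2}.
\end{equation}

We say that a sign vector $z$ is \emph{tied} to a list of sign vectors $y_1,\dots,y_l$, where $0\le l<r$, if one of the following holds.
\begin{enumerate}
\item[(a)] $\|Pz\|^2>d/2$, where $P$ projects onto the span of the list.
\item[(b)] There are reals $t,t_1,\dots,t_l$ with $\tn{2t}\ge10d^{-2}$ such that every coordinate of $tz+\sum_jt_jy_j$ is within $d^{-2}$ of an integer.
\end{enumerate}
A list is \emph{free} if no member is tied to the list of the other members.

\begin{lemma}
At most an $e^{-d/10}$ fraction of the cube is tied to a given list of fewer than $r$ vectors. If $z_1,\dots,z_l$ is free, $1\le l\le r$, and $X$ is the matrix with these rows, then
$$\E_{Q^m}\prod_{j=1}^lL_{z_j}\le2\det(XX^T/d)^{-m/2}.$$
\end{lemma}

\begin{proof}
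By \eqref{mgf} with $t=1/2$, condition (a) holds for a fraction at most $2^{r/2}e^{-d/8}$. In (b), round $t,t_1,\dots,t_l$ to multiples of $d^{-3}$ and reduce them modulo $1$. Every coordinate is now within $2d^{-2}$ of an integer, while $\tn{2t}>4d^{-2}$. Changing the sign of $z_i$ moves the $i$-th coordinate by $\pm2t$, so the rounded numbers determine $z$. Thus (b) holds for at most $d^{3r}\le e^{d/100}$ vectors. This proves the first claim.

A free list is linearly independent by (a). Fourier inversion, \eqref{phi} and $\phi\le1$ give
\begin{align*}
\gamma(Xv=0)&=\int_{(\R/\Z)^l}\prod_{i=1}^d\phi((X^Tt)_i)\,dt\\
&\le\int_{(\R/\Z)^l}\exp\Big(-\pi s^2\sum_{i=1}^d\tn{(X^Tt)_i}^2\Big)dt+de^{-s^2/2}.
\end{align*}
The last integrand is at most $e^{-\pi d^2}$ unless $\tn{(X^Tt)_i}\le d^{-2}$ for all $i$. In that case freeness forces $\tn{2t_j}<10d^{-2}$ for every $j$. Hence $t=\omega/2+\psi$ with $\omega\in\{0,1\}^l$ and $\|\psi\|_\infty<5d^{-2}$.

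Every coordinate of $X^T\omega/2$ equals $\sum_j\omega_j/2$ modulo $1$, and $\|X^T\psi\|_\infty\le5/d$. So $\sum_j\omega_j$ must be even, and then $\tn{(X^Tt)_i}=|(X^T\psi)_i|$. There are $2^{l-1}$ such $\omega$. Extending each integral to all $\psi\in\R^l$ yields
$$\gamma(Xv=0)\le2^{l-1}s^{-l}\det(XX^T)^{-1/2}+e^{-d^2}.$$
By Hadamard's inequality, the first term is at least $d^{-4r}\ge e^{-d}$. Therefore
$$Q(Xv=0)\le2\gamma(Xv=0)\le(1+e^{-d})(2/s)^l\det(XX^T)^{-1/2}.$$
The expectation in the lemma equals $(Q(Xv=0)/q^l)^m$, and the claim follows from \eqref{q}.
\end{proof}

\subsection{Lemma 2: a moment inequality.}
Call a positive measure $\mu$ on $\{-1,1\}^d$ \emph{$\beta$-spread} if its total mass is at most $1$ and each point has mass at most $e^\beta2^{-d}$.

\begin{lemma}
If $0\le\beta\le\eta d/100$ and $\mu$ is $\beta$-spread, then
$$\Big\|\int L_z\,d\mu(z)\Big\|_{L^r(Q^m)}\le8e^{\theta\beta+r}.$$
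\end{lemma}

\begin{proof}
Let $P$ be an orthogonal projection of rank at most $r$ and put $Y=\|Pz\|^2$. We first show that
\begin{equation}\label{K}
\int_{Y\le d/2}(1-Y/d)^{-m/2}\,d\mu\le K:=2e^{\theta\beta+r}.
\end{equation}
Where $Y\le\eta d/2$, the integrand raised to the power $1/\theta$ is
$$(1-Y/d)^{-(1-\eta)d/2}\le\exp\Big(\frac{1-\eta}{1-\eta/2}\cdot\frac Y2\Big)\le e^{(1-\eta/2)Y/2}.$$
By H\"older's inequality and \eqref{mgf}, this region contributes at most $(e^\beta(2/\eta)^{r/2})^\theta$. This is at most $e^{\theta\beta+r}$, because $\theta\le1/\log d$ and $2/\eta\le d$. Where $\eta d/2<Y\le d/2$, the integrand is at most $e^{mY/d}\le e^{Y/8}\le e^{Y/4-\eta d/16}$. This region contributes at most $e^\beta2^{r/2}e^{-\eta d/16}\le1$, which proves \eqref{K}.

The $r$-th power of the norm in the lemma is
$$\int\E_{Q^m}\big[L_{z_1}\cdots L_{z_r}\big]\,d\mu(z_1)\cdots d\mu(z_r).$$
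Given $(z_1,\dots,z_r)$, repeatedly delete a vector that is tied to the other remaining ones, until the list is free or empty. Fix the sequence $i_1,\dots,i_h$ of deleted indices. For each $h$ there are at most $r^h$ such sequences.

Bound each deleted factor $L_{z_i}$ by $\Lambda$. Integrate first over $z_{i_1}$, then over $z_{i_2}$, and so on. Each of these vectors is tied to a list of vectors not yet integrated. By Lemma 1, each integration contributes at most $\Lambda e^{\beta-d/10}\le e^{-d/20}$.

Relabel the remaining vectors as $z_1,\dots,z_l$, where $l=r-h$. Let $P_j$ project onto the span of the first $j$ of them. Then
$$\det(XX^T/d)=\prod_{j=1}^l\big(1-\|P_{j-1}z_j\|^2/d\big),$$
and freeness gives $\|P_{j-1}z_j\|^2\le d/2$. Apply Lemma 1 and integrate over $z_l,\dots,z_1$ in this order, using \eqref{K}. The result is at most $2K^{l}$, a bound that also holds for $l=0$. Altogether the $r$-th power is at most
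$$\sum_{h=0}^r(re^{-d/20})^h\cdot2K^{r-h}\le4K^r .$$
Taking $r$-th roots proves the lemma.
\end{proof}

\subsection{Lemma 3: one block.}

\begin{lemma}
Let $R$ be a set of blocks with $Q^m(R)\ge e^{-r^2}$, and put $f(z)=Q_z^m(R)/Q^m(R)$. If $0\le\beta\le\eta d/100$ and $\tau\ge\theta\beta+5r$, then for uniform $z$
$$\E_z\big[f(z)\,1_{\{f(z)>e^\tau\}}\big]\le e^{\tau-\beta}.$$
\end{lemma}

\begin{proof}
For every $\beta$-spread $\mu$, H\"older's inequality and Lemma 2 give
$$\int f\,d\mu=\frac{\E_{Q^m}\big[1_R\int L_z\,d\mu\big]}{Q^m(R)}\le8e^{\theta\beta+r}\,Q^m(R)^{-1/r}\le e^\tau .$$
Let $\mathcal B=\{f>e^\tau\}$. If $\mathcal B$ had at least $e^{-\beta}2^d$ points, the uniform probability measure on $\mathcal B$ would be $\beta$-spread and would violate this inequality. So the measure giving mass $e^\beta2^{-d}$ to each point of $\mathcal B$ is $\beta$-spread. The inequality for that measure is the claim.
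\end{proof}

\subsection{Lemma 4: many passes.}
Consider a deterministic procedure with a fixed initial state $w_0$ and states $w_1,\dots,w_T\in\{0,1\}^S$. At step $t$, the pair $(t,w_{t-1})$ selects a block $G_j$, and $w_t$ is a function of $(t,w_{t-1},G_j)$. The output $v\in[-1,1]^d$ is a function of $w_T$.

\begin{lemma}
Let $T=pk$ with $1\le p\le(\log M)/(5000\eta)$. For $(z,G)$ as in \S3.1,
$$\mathbb P\big(|\langle v,z\rangle|\ge d/100\big)\le e^{-\sqrt d}.$$
\end{lemma}

\begin{proof}
\emph{Thresholds.} Define, for all integers $t$,
$$r=\lceil2\sqrt{TS}\,\rceil,\qquad\tau_t=\frac{6r}{\eta}\,e^{40\eta t/k},\qquad\beta_t=r+\sum_{i=0}^{k-1}\tau_{t-i}.$$
Since $e^{-y}\le1-y/2$ on $[0,1]$, we have $\sum_{i=0}^{k-1}\tau_{t-i}\le(1-5\eta)k\tau_t$. Thus, for $t\ge0$,
$$\theta\beta_t+5r\le(1+4\eta)(1-5\eta)\tau_t+6r\le\tau_t .$$
Moreover $e^{40\eta p}\le M^{1/125}$ and $r\le3d\sqrt{k\log M/(\eta M)}$. By \eqref{standing},
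$$\frac{\beta_T}{\eta d}\le\frac{7krM^{1/125}}{\eta^2d}\le21k^{3/2}\sqrt{\log M}\;M^{\frac5{12}-\frac12+\frac1{125}}=O\Big(\frac{\log^2d}{M^{1/14}}\Big)=o(1).$$
Since $\beta_T\ge kr$, this also gives \eqref{r}. So Lemma 3 applies with $(\beta_t,\tau_t)$ for every $1\le t\le T$.

\emph{The likelihood ratio.} Let $\mathbb P_0$ be the law under which $z$ is uniform and $G$ has independent rows with law $Q$, independently of $z$. The matrices $G$ that produce a given history $\pi_t=(w_1,\dots,w_t)$ form a product set $R_1\times\dots\times R_k$. Indeed, once the history is fixed, each step constrains only the block it reads.

Let $f_t(z)=Q_z^m(R_j)/Q^m(R_j)$, where $j$ is the block read at step $t$. This function is determined by $\pi_t$. The blocks are independent given $z$. Hence the density of $(z,\pi_t)$ under $\mathbb P$ with respect to $\mathbb P_0$ is
\begin{equation}\label{density}
\prod_jf_{t_j}(z),
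\end{equation}
where $j$ runs over the blocks read so far and $t_j\le t$ is the last step at which block $j$ was read.

\emph{The first bad step.} Call step $t$ \emph{bad} if $f_t(z)>e^{\tau_t}$. The times $t_j$ are distinct, one of them equals $t$, and the thresholds are positive and increasing. Therefore
$$\mathbb P(t\mbox{ is the first bad step})\le e^{\tau_{t-1}+\dots+\tau_{t-k+1}}\;\E_0\big[f_t(z)\,1_{\{f_t(z)>e^{\tau_t}\}}\big].$$
Condition on $\pi_t$, which leaves $z$ uniform under $\mathbb P_0$. If $\mathbb P_0(\pi_t)\ge e^{-r^2}$, then $Q^m(R_j)\ge e^{-r^2}$, and Lemma 3 bounds the conditional expectation by $e^{\tau_t-\beta_t}$. The other histories have total $\mathbb P_0$-probability at most $2^{TS}e^{-r^2}\le e^{-3d}$, and on them we use $f_t\le\Lambda$. This gives
$$\mathbb P(t\mbox{ is the first bad step})\le e^{-r}+e^{\beta_T}\Lambda e^{-3d}\le2e^{-r}.$$

\emph{The output.} If no step is bad, the density \eqref{density} at time $T$ is at most $e^{\beta_T}$. Under $\mathbb P_0$ the output is independent of $z$, so Hoeffding's inequality gives $\mathbb P_0(|\langle v,z\rangle|\ge d/100)\le2e^{-d/20000}$. The probability in the lemma is therefore at most
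$$2Te^{-r}+2e^{\beta_T-d/20000}.$$
This is at most $e^{-\sqrt d}$, since $r\ge2\sqrt{Td}$ and $\beta_T=o(d)$.
\end{proof}

\subsection{Lemma 5: singular values.}

\begin{lemma}
Let $a=s\sqrt{d/2\pi}$. With probability at least $1-e^{-\sqrt d}$,
$$\frac{\eta a}{4}\|y\|\le\|Gy\|\le3a\|y\|\qquad\mbox{for all }y\perp z .$$
\end{lemma}

\begin{proof}
We use the following standard bound \cite[Theorem II.13]{ds}. For $l\le N$, all singular values of an $N\times l$ standard Gaussian matrix lie in $[\sqrt N-\sqrt l-t,\sqrt N+\sqrt l+t]$ with probability at least $1-2e^{-t^2/2}$.

Fix $z$. Let $\Xi$ have $N$ independent rows with density $s^{-(d-1)}\rho$ on $z^\perp$. Take $l=d-1$ and $t=\eta\sqrt d/10$. Except with probability $2e^{-\eta^2d/200}$, the singular values of $\Xi$ on $z^\perp$ lie in $[\eta a/3,\,5a/2]$.

The vectors $z_ie_i-z_{i+1}e_{i+1}$ form a basis of $\Gamma_z$. Their centered parallelepiped $\mathcal P$ has volume $\sqrt d$ and lies in the ball of radius $\sqrt d$. Round each row of $\Xi$ to $\Gamma_z$ using the tiling by translates of $\mathcal P$. This changes $\Xi$ by at most $\sqrt{Nd}=o(\eta a)$ in operator norm. By the symmetry of $\mathcal P$ and \eqref{q}, a rounded row equals $v$ with probability
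$$s^{-(d-1)}\int_{\mathcal P}\rho(v+u)\,du\ge s^{-(d-1)}\sqrt d\;e^{-\pi d/s^2}\rho(v)\ge e^{-\pi d/s^2}Q_z(v).$$
Any event is thus at most $e^{\pi dN/s^2}\le2$ times as likely for $G$ as for the rounded matrix. Since $\eta^2d\ge d^{2/3}$, the lemma follows.
\end{proof}

\subsection{Proof of Theorem 1.}

\begin{proof}[Lower bound]
Take $d=\lfloor n/5\rfloor$ and $\eta=10^4/\kappa$. Then \eqref{standing} holds and $\log M\ge\frac12\log(n^2/S)$. Define $C$ by \eqref{C} with
$$H=G,\qquad\zeta=z,\qquad b=\lfloor\eta a/4\rfloor,\qquad\kappa_0=13/\eta,$$
and let $A=C+\lambda\cdot\Id$ for any fixed $\lambda$. On the event of Lemma 5, condition \eqref{H} holds and $\|C\|=O(a)\le n^8$. Since $512\kappa_0\le\kappa$, \eqref{spec} shows that $A$ is an instance with the fixed value $\sigma=b/16$.

The upper triangle of $A$ consists of rows determined by $G_1$, then rows determined by $G_2$, and so on, followed by fixed rows. An algorithm with $p$ passes and a fixed random string is therefore a procedure as in \S4.4 with $T=pk$. We extend it arbitrarily to matrices that are not instances.

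The vector $\varepsilon$ consists of copies of the coordinates of $z$ in fixed positions, with at most $2n/d$ copies of each. Given the output $h$, let $v_i$ be $d/(2n)$ times the sum of $h$ over the positions that hold $z_i$. Then $v\in[-1,1]^d$, and $|\langle h,\varepsilon\rangle|\ge n/50$ implies $|\langle v,z\rangle|\ge d/100$.

Suppose $p\le(\log M)/(5000\eta)$. Averaging Lemma 4 over the random string bounds the success probability by $e^{-\sqrt d}$. By assumption and Lemma 5, it is at least $(1-e^{-\sqrt d})/n$. This is a contradiction.
\end{proof}

\begin{proof}[Upper bound]
We combine standard block Chebyshev iteration with an exhaustive correction step. Let
$$B=\lfloor S/(n\log^{5/2}n)\rfloor,\qquad\xi=B/(100n),\qquad u=\varepsilon/\sqrt n .$$
Then $B\to\infty$ and $\log(1/\xi)=O(\log(n^2/S))$. The nonzero eigenvalues of $C^2$ lie in $[\sigma^2,\kappa^2\sigma^2]$. Take the Chebyshev polynomial of this interval, normalized to equal $1$ at $0$, of the least degree for which it is bounded by $\xi$ on the interval. This degree is $O(\kappa\log(1/\xi))$. Applied to $C^2$, the polynomial gives $uu^T+\Delta$ with $\|\Delta\|\le\xi$.

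Let $\Omega$ be an $n\times B$ standard Gaussian matrix. Compute $Y=(uu^T+\Delta)\Omega$ by the three-term recurrence, using one pass for each multiplication by $C$. Rounding errors are amplified by a factor polynomial in the degree and in $1/\xi$. So $O(\log n)$ bits per entry make them negligible.

With probability $1-o(1)$ we have $\|\Omega^Tu\|\ge\sqrt B/2$ and $\|\Omega\|\le3\sqrt n$. Let $y$ be a top left singular vector of $Y$. Its component orthogonal to $u$ then has norm at most
$$\frac{\|\Delta\Omega\|}{\|Y\|}\le\frac{3\xi\sqrt n}{\sqrt B/2-3\xi\sqrt n}\le\frac1{10}\sqrt{B/n}.$$
After a global sign change, $\|y-u\|^2\le B/n$. Each wrong sign contributes at least $1/n$ to this quantity, so $\mathrm{sign}(y)$ has at most $B$ errors.

In one more pass compute $UC$, where $U$ is a uniformly random $0/1$ matrix with $\lceil3B\log n\rceil$ rows. A sign vector $h\ne\pm\varepsilon$ has $Ch\ne0$, so $UCh=0$ has probability at most $n^{-2B}$. There are at most $(n+1)^B$ sign vectors within Hamming distance $B$ of $\mathrm{sign}(y)$. Output one of them that satisfies $UCh=0$. With probability $1-o(1)$ it is $\pm\varepsilon$. The memory used is $O(Bn\log^2n)\le S$.
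\end{proof}

\subsection{Proof of Theorem 2.}

\begin{proof}
For $H=G$, a complete row of \eqref{C} can involve every block. To prevent this, we give each block its own copy of the unknown. Choose $d$ with $5kd\le n\le6kd$, which is possible for large $n$, and put $d'=kd$. Take $\eta=10^5\sqrt k/\kappa$ for part (1) and $\eta=10^5\sqrt{k/\kappa}$ for part (2). Since $M\ge n^2/(36k^2S)$, in both cases \eqref{standing} holds and $\log M\ge\frac12\log(n^2/S)$.

Let $a'\in[3a,4a]$ be an integer multiple of $k$. For $y=(y_1,\dots,y_k)\in(\R^d)^k$, let $\bar y$ be the mean of the $y_j$ and let $u=(y_j-\bar y)_{j=1}^k$. Define the integer matrix $H$ by
$$Hy=(G_1y_1,\dots,G_ky_k,\;a'u).$$
It has $N+d'\le2d'$ rows and annihilates $\zeta=(z,\dots,z)$.

On the event of Lemma 5 we have $\|H\|\le5a$. If $y\perp\zeta$, then $\bar y\perp z$ and
$$3a\|u\|\le\|Hy\|,\qquad\frac{\eta a}4\|\bar y\|\le\|G\bar y\|\le\|Hy\|+3a\|u\|\le2\|Hy\| .$$
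Hence $\|y\|\le\sqrt k\,\|\bar y\|+\|u\|\le9\sqrt k\,\|Hy\|/(\eta a)$. So \eqref{H} holds with $b=\lfloor\eta a/(9\sqrt k)\rfloor$ and $\kappa_0=46\sqrt k/\eta$.

For part (1), define $C$ by \eqref{C} and note that $512\kappa_0\le\kappa$. For part (2), take instead
$$C=-W^T\begin{pmatrix}b^2\,\Id&0\\0&H^TH\end{pmatrix}W=-\begin{pmatrix}b^2\,\Id&-b^2E\\-b^2E^T&b^2E^TE+H^TH\end{pmatrix}.$$
This matrix is negative semidefinite, and its kernel is again spanned by $\varepsilon=(E\zeta,\zeta)$. Its nonzero singular values lie in $[b^2/16,\,16\kappa_0^2b^2]$, and $256\kappa_0^2\le\kappa$. In both cases $\|C\|=O(a^2)\le n^8$.

Each row and each column of $H$ depends on at most one block $G_j$. Also, $H^TH$ differs from $\mathrm{diag}(G_j^TG_j)$ by a fixed matrix. So in both cases every complete row of $C$ depends on at most one block. A fixed simultaneous permutation of rows and columns sorts the rows by block. Each coordinate of $z$ has at most $7k\le2n/d$ copies in $\varepsilon$. The argument of \S4.6 now shows that more than $(\log M)/(5000\eta)$ passes are needed, which gives both lower bounds.

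Finally, if $\lambda$ is the largest eigenvalue, the nonzero eigenvalues of $-C$ lie in $[\sigma,\kappa\sigma]$. Using $-C$ in place of $C^2$ in the upper bound of \S4.6 reduces the degree to $O(\sqrt\kappa\log(1/\xi))$.
\end{proof}

\end{document}
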